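\documentclass[conference,a4paper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\mkv}{\leftrightarrow}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{An Elementary Proof for the Scalable\\ Vector Gaussian Information Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the scalable information bottleneck, an encoder describes a noisy observation in several stages to decoders with degraded side information. Mahvari, Kobayashi and Zaidi gave a log-determinant formula for the relevance-complexity region of vector Gaussian sources, using Stam's inequality and an identity between Fisher information and mean square error. We give a short proof that invokes neither. The matrices in the formula are the covariances of a single martingale, and the one analytic step is a Gaussian integration by parts on the real line. The converse is self-contained, applies directly to codes of any length, and needs fewer hypotheses. One original hypothesis excludes every nontrivial multistage model. Without it, the formula remains exact when the decoders share their side information, and we show by examples that in general it is only an outer bound.
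\end{abstract}

\section{Introduction}
The information bottleneck (IB) \cite{tishby} asks how much a description of an observation $Y$ can reveal about a hidden source $X$ when its rate is limited. For Gaussian vectors, the single-stage tradeoff is known without side information \cite{chechik,dikshtein} and with it \cite{tianchen}. In the scalable IB, the description is refined over $T$ stages. The scalar Gaussian case without side information was solved in \cite{mkz20} through the entropy power inequality. The vector case with degraded side information is the subject of \cite[Theorem~1]{mkz}.

The converse in \cite{mkz} follows the method of \cite{ekrem,ugur}. It imports three results: a single-letter coding converse, a conditional matrix form of Stam's inequality, and an identity linking Fisher information to the minimum mean square error (MMSE). A computation with inverses of block matrices then gives the formula. The ordering of the matrices $\Omega_t$ in the formula is not verified there.

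Our converse needs none of these imports and no block inversion. We estimate one Gaussian vector from the source and the data of successive decoders, and let $\Omega_t$ be the covariance of the $t$-th estimate. The estimates form a martingale, which gives the ordering. The maximum entropy bound gives the complexity constraint. The relevance constraint comes from mapping one real coordinate at a time to a standard Gaussian and integrating by parts.

The statement itself requires care. We prove it as printed, up to a missing conjugate transpose, but its hypotheses cannot all hold for a nonzero source and $T\ge2$ (Remark~\ref{rem:printed}). We therefore assume only that the side information is degraded. The converse then holds in full. Achievability holds for common side information and is false in general (Section~\ref{sect:examples}). In every case we determine exactly the single-letter region that \cite{mkz} sets out to evaluate. We do not determine the region attained by codes when the side information differs between stages.

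Several ideas are borrowed. The matrices $\Omega_t$ and the maximum entropy step are those of \cite{mkz,ugur}. Lemma~\ref{lem:main} is not a new inequality: it is Stam's inequality \cite{stam} for Gaussian mixtures, and we use it as in Efroimovich's bound (see \cite{aras}). Its proof adapts the transport arguments of \cite{talagrand,cordero,rioul}. We integrate by parts against a Gaussian variable of the model, so the unknown density is never differentiated. Projecting a score by conditional expectation goes back to \cite{stam,blachman}, and an MMSE comparison similar to \eqref{eq:order2} is used in \cite{xu}.

\section{Problem Formulation}
Logarithms are natural. We write $[T]=\{1,\dots,T\}$, $U^t=(U_1,\dots,U_t)$ and $\bar R_t=R_1+\dots+R_t$. The source $X$, the observation $Y$ and the side information $Y_1,\dots,Y_T$ are memoryless and satisfy
\begin{align}\label{eq:degraded}
(X,Y)\mkv Y_T\mkv\dots\mkv Y_1 .
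\end{align}

\begin{definition}
A code of length $n$ maps $Y^n$ to messages $U_t\in[M_t]$, $t\in[T]$. From $(U^t,Y_t^n)$, decoder $t$ outputs a distribution for $X^n$.
\end{definition}

The posterior distribution is a sufficient statistic, so the decoders need not appear in the next definition.

\begin{definition}
A nonnegative tuple $(\Delta_t,R_t)_{t\in[T]}$ is achievable if some code has $nR_t\ge\log M_t$ and $n\Delta_t\le I(X^n;U^t,Y_t^n)$ for all $t$. The closure of the set of these tuples is the relevance-complexity region $\Rc$.
\end{definition}

The single-letter region $\Sc$ of \cite{mkz} consists of the nonnegative tuples with
\begin{align}\label{eq:single}
\bar R_t\ge I(Y;U^t|Y_t),\qquad \Delta_t\le I(X;U^t,Y_t)
\end{align}
for all $t$, for some $U^T\mkv Y\mkv(X,Y_1,\dots,Y_T)$.

\begin{remark}
In \cite{mkz}, $\Rc$ is identified with $\Sc$ by appeal to \cite[Theorem~1]{td}. The rate in that theorem is $\sum_{l\le t}I(Y;U_l|U^{l-1},Y_l)$. It equals $I(Y;U^t|Y_t)$ for common side information but can be larger otherwise, as in \cite{hb}. We therefore keep the two regions apart.
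\end{remark}

\section{Scalable Vector Gaussian IB}
\subsection{System Model and Main Result}
Let $Y=X+W_0$ and $Y_t=X+W_t$, where all vectors are centered, jointly circular Gaussian and in $\mathbb C^m$. The source has covariance $\Sigma_x$ and is independent of the noises. Write $\Sigma_0,\Sigma_t$ for the covariances of $W_0,W_t$, let $\Sigma_{0t}=\Sigma_{t0}^\HH=\EE[W_0W_t^\HH]$, and put
\begin{align*}
\Sigma_{0|t}=\Sigma_0-\Sigma_{0t}\Sigma_t^{-1}\Sigma_{t0},\qquad
A_t=\Id-\Sigma_t^{-1}\Sigma_{t0}.
\end{align*}
As in \cite{mkz}, $\Sigma_t$ and $\Sigma_{0|t}$ are invertible. For a decoder without side information, delete $Y_t,W_t$ and read $\Sigma_t^{-1}=0$ throughout.

The region $\Gc$ of \cite[Theorem~1]{mkz} consists of the nonnegative tuples such that, for all $t$,
\begin{subequations}\label{eq:region}
\begin{align}
\Delta_t&\le\log\big|\Id+[\Sigma_t^{-1}+A_t\Omega_tA_t^\HH]\Sigma_x\big|,\label{eq:a}\\
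\Delta_t&\le\bar R_t+\log|\Id-\Omega_t\Sigma_{0|t}|+\log|\Id+\Sigma_x\Sigma_t^{-1}|,\label{eq:b}
\end{align}
\end{subequations}
for some matrices $\Omega_t\prec\Sigma_{0|t}^{-1}$ with
\begin{align}\label{eq:order1}
0\preceq\Omega_1\preceq\dots\preceq\Omega_T\preceq\Sigma_{0|T}^{-1}.
\end{align}
The conjugate transpose in \eqref{eq:a} and the bound $\Omega_t\preceq\Sigma_{0|t}^{-1}$ appear in the proof in \cite{mkz}, though not in its statement; \eqref{eq:b} makes the bound strict. Next, define
\begin{align}\label{eq:lambda}
\Lambda_t=(\Sigma_{0|t}-\Sigma_{0|t}\Omega_t\Sigma_{0|t})^{-1}-\Sigma_{0|t}^{-1},
\end{align}
or equivalently $\Omega_t=(\Id+\Lambda_t\Sigma_{0|t})^{-1}\Lambda_t$. For fixed $t$, this change of variable preserves the semidefinite order in both directions. Let $\Gc^*\subseteq\Gc$ be the region obtained by also requiring
\begin{align}\label{eq:order2}
\Lambda_1\preceq\dots\preceq\Lambda_T .
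\end{align}
For invertible $\Omega_t$, the matrix $\Lambda_t^{-1}=\Omega_t^{-1}-\Sigma_{0|t}$ is the noise covariance of the test channel in \cite{mkz}. Thus \eqref{eq:order2} is the ordering assumed in the achievability proof there.

\begin{theorem}\label{thm:main}
Every Gaussian model obeying \eqref{eq:degraded} satisfies
\begin{align*}
\Rc\subseteq\Sc=\Gc^*\subseteq\Gc .
\end{align*}
If $\Sigma_{0|t}$ does not depend on $t$, for instance if all $\Sigma_{0t}$ vanish, then $\Sc=\Gc$. If $Y_1=\dots=Y_T$, for instance if $T=1$ or there is no side information, then $\Rc=\Sc=\Gc$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:main} shows that $\Gc^*\subseteq\Sc$ and $\Rc\cup\Sc\subseteq\Gc^*$. When $\Sigma_{0|t}$ is constant, \eqref{eq:order1} implies \eqref{eq:order2}. When $Y_1=\dots=Y_T$, the inclusion $\Sc\subseteq\Rc$ is standard Wyner--Ziv coding, recalled in Appendix~\ref{app:codes}.
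\end{proof}

All four regions depend only on the laws of the triples $(X,Y,Y_t)$. Hence the last assertion holds whenever these laws coincide, as they do in the plotted examples of \cite{mkz}.

\begin{remark}\label{rem:printed}
Besides \eqref{eq:degraded}, \cite{mkz} assumes that $\Sigma_T\preceq\dots\preceq\Sigma_1$ and that $Y_s,Y_t$ are independent given $Y$ for $s\ne t$. Suppose $T\ge2$. Then $\EE[Y_1|Y,Y_2]$ is linear in $Y$ alone and, by \eqref{eq:degraded}, linear in $Y_2$ alone. It must vanish, because $(Y,Y_2)$ has nonsingular covariance. By \eqref{eq:degraded} again, $\Sigma_x=\EE[Y_1X^\HH]=0$, and all four regions reduce to $\Delta_1=\dots=\Delta_T=0$. So Theorem~\ref{thm:main} contains \cite[Theorem~1]{mkz} under its literal hypotheses.
\end{remark}

\subsection{Numerical Examples}\label{sect:examples}
Both inclusions in Theorem~\ref{thm:main} can be strict. In the following examples, which the proof does not use, $T=2$ and $W_1$ is $W_2$ plus independent noise.

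\begin{example}[$\Rc\ne\Sc=\Gc$]
Let $m=1$, $\Sigma_x=\Sigma_0=\Sigma_1=1$, $\Sigma_2=\frac12$ and $\Sigma_{0t}=0$. The choice $(\Omega_1,\Omega_2)=(\frac25,\frac37)$ gives equality in \eqref{eq:region} at
\[
(e^{\Delta_1},e^{\Delta_2},e^{\bar R_1},e^{\bar R_2})=(\tfrac{12}5,\tfrac{24}7,2,2).
\]
Now take any code, and let $\Omega_2$ be the number assigned to it by \eqref{eq:omega} below. The noises $W_1^n,W_2^n$ are independent of $(X^n,Y^n,U^2)$, so \eqref{eq:maxent} gives
\begin{align*}
n\bar R_2&\ge I(Y^n;U^2|Y_1^n)\\
&=I(X^n;U^2|Y_1^n)+I(Y^n;U^2|X^n,Y_2^n)\\
&\ge n[\Delta_1-\log2-\log(1-\Omega_2)].
\end{align*}
Also $e^{\Delta_2}\le3+\Omega_2$ by \eqref{eq:a}. Hence $e^{\Delta_1}\le2e^{\bar R_2}(4-e^{\Delta_2})$ on $\Rc$. The point above violates this, since $\frac{12}5>\frac{16}7$.

Keeping the conditional independence of Remark~\ref{rem:printed} in place of \eqref{eq:degraded} does not help. Setting $\EE[W_1W_2^\HH]=-\frac12$ makes $Y_1,Y_2$ independent given $Y$ and changes none of the regions.
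\end{example}

\begin{example}[$\Sc\ne\Gc$]
Let $m=2$, $\Sigma_x=\Sigma_2=\Id$, $\Sigma_1=2\Id$, $\Sigma_0=\diag(2,5)$ and $\Sigma_{0t}=\diag(1,2)$. Then $\Sigma_{0|1}=\diag(\frac32,3)$, $\Sigma_{0|2}=\Id$, $A_1=\diag(\frac12,0)$ and $A_2=\diag(0,-1)$. The choice $\Omega_1=\diag(\frac12,0)$, $\Omega_2=\frac12\Id$ gives equality in \eqref{eq:region} at
\[
(e^{\Delta_1},e^{\Delta_2},e^{\bar R_1},e^{\bar R_2})=(\tfrac{39}{16},5,\tfrac{13}3,5).
\]
For any matrices that place this point in $\Gc$, \eqref{eq:a} and \eqref{eq:order1} force $(\Omega_2)_{11}\ge(\Omega_1)_{11}\ge\frac12$ and $(\Omega_2)_{22}\ge\frac12$, while \eqref{eq:b} forces $|\Id-\Omega_2|\ge\frac14$. Thus $\Omega_2=\frac12\Id$ and $\Lambda_2=\Id$. But $\Lambda_1\preceq\Id$ would give $\Omega_1\preceq(\Id+\Sigma_{0|1})^{-1}$ and so $(\Omega_1)_{11}\le\frac25$. The point is therefore outside $\Gc^*=\Sc$.
\end{example}

\appendices
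\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Both directions use the chain rule in the form
\begin{align}\label{eq:chain}
I(X;U^t,Y_t)&=I(X;Y_t)+I(Y;U^t|Y_t)\nonumber\\
&\quad-I(Y;U^t|X,Y_t),
\end{align}
valid when $U^t\mkv Y\mkv(X,Y_t)$ and $I(Y;U^t|Y_t)<\infty$. The first term is $\log|\Id+\Sigma_x\Sigma_t^{-1}|$ per letter. Both also use
\[
S_t=\Sigma_{0|t}^{-1}(W_0-\Sigma_{0t}\Sigma_t^{-1}W_t),
\]
which is independent of $(X,Y_t)$, has covariance $\Sigma_{0|t}^{-1}$, and satisfies
\begin{align}\label{eq:Y}
Y=A_t^\HH X+\Sigma_{0t}\Sigma_t^{-1}Y_t+\Sigma_{0|t}S_t .
\end{align}

\subsection{Achievability}
Take a point of $\Gc^*$. Interpolate $\Lambda_0=0,\Lambda_1,\dots,\Lambda_T$ linearly to a nondecreasing path $\Lambda_\tau$, $0\le\tau\le T$. Let $\tau_t$ be the largest $\tau\in[0,t]$ with
\begin{align}\label{eq:budget}
\log|\Id+\Lambda_\tau\cov(Y|Y_t)|\le\bar R_t ,
\end{align}
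and let $\tau_0=0$. Since $\cov(Y|Y_t)$ is nonincreasing in $t$ and $\bar R_t$ is nondecreasing, so is $\tau_t$. With independent standard Gaussian vectors $Z_t$, set
\[
U_t=(\Lambda_{\tau_t}-\Lambda_{\tau_{t-1}})^{1/2}Y+Z_t .
\]
Then $U^t=LY+Z^t$ with $L^\HH L=\Lambda_{\tau_t}$. So $I(Y;U^t|Y_t)$ is the left side of \eqref{eq:budget} at $\tau_t$, and the rate constraint in \eqref{eq:single} holds.

If $\tau_t<t$, then \eqref{eq:budget} is an equality at $\tau_t$, and
\[
I(Y;U^t|X,Y_t)\le\log|\Id+\Lambda_t\Sigma_{0|t}|=-\log|\Id-\Omega_t\Sigma_{0|t}|.
\]
Now \eqref{eq:chain} and \eqref{eq:b} give $I(X;U^t,Y_t)\ge\Delta_t$.

If $\tau_t=t$, we use \eqref{eq:a}. By \eqref{eq:Y}, the pair $(Y_t,U^t)$ is equivalent to the observations $X+W_t$ and $LA_t^\HH X+L\Sigma_{0|t}S_t+Z^t$, whose noises are independent. As $L^\HH(\Id+L\Sigma_{0|t}L^\HH)^{-1}L=\Omega_t$, the information $I(X;U^t,Y_t)$ equals the right side of \eqref{eq:a}. Hence $\Gc^*\subseteq\Sc$.

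\subsection{Converse}
From now on, each Gaussian vector stands for a matrix of $n$ i.i.d.\ columns. For random matrices with $n$ columns, write
\[
\ip{B,B'}=\tfrac1n\EE[BB'^{\HH}],\qquad \ip{B}=\ip{B,B}.
\]
The maximum entropy bound reads $h(B)\le n\log|\pi e\ip{B}|$, whether or not the columns are independent. We need one bound in the other direction.

\begin{lemma}\label{lem:main}
Let $(X_0,N,O)$ be centered and jointly circular Gaussian with i.i.d.\ columns, with $\ip{N,X_0}=\Id_k$ and $\ip{N,O}=0$. Let $V\mkv O\mkv(X_0,N)$, and suppose that $Q=\ip{\EE[N|X_0,V]}\succ0$. Then
\[
h(X_0|V)\ge n\log|\pi eQ^{-1}| .
\]
\end{lemma}
\begin{proof}
List the $d=2kn$ real coordinates of $\sqrt2\,Q^{1/2}X_0$ as $x_j$ and those of $\sqrt2\,Q^{-1/2}N$ as $r_j$, and put $\hat r_j=\EE[r_j|X_0,V]$. Then $\EE[r_ix_j]=\delta_{ij}$ and $\sum_j\EE[\hat r_j^2]=d$. The claim becomes $h(x_1,\dots,x_d|V)\ge\frac d2\log2\pi e$.

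Fix $j$, let $C=(x_1,\dots,x_{j-1},V)$, and write $x_j=a+r_j/\EE[r_j^2]$. The Gaussian $r_j$ is uncorrelated with $a,x_1,\dots,x_{j-1}$ and $O$, hence independent of $(a,C)$. So $h(x_j|C)$ is finite, and $x_j$ has a positive continuous density $p$ given $C$. With $\Phi$ the standard normal distribution function, let $g(u)=\Phi^{-1}(\int_{-\infty}^up)$, which depends on $C$. Then $G=g(x_j)$ is standard normal and $p(x_j)=\Phi'(G)g'(x_j)$. Therefore
\begin{align*}
h(x_j|C)-\tfrac12\log2\pi e&=-\EE[\log g'(x_j)]\\
&\ge1-\EE[g'(x_j)]\\
&\stackrel{(a)}=1-\EE[r_jG]
\stackrel{(b)}\ge\tfrac12\big(1-\EE[\hat r_j^2]\big).
\end{align*}
Step (a) is Gaussian integration by parts in $r_j$ with $(a,C)$ fixed. Tonelli's theorem justifies it, since $g'>0$ and $\EE|r_jG|<\infty$. In (b), $G$ is a function of $(X_0,V)$, so $\EE[r_jG]=\EE[\hat r_jG]\le\frac12(\EE[\hat r_j^2]+1)$. Summing over $j$ proves the claim.
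\end{proof}

Suppose that $U^T\mkv Y\mkv(X,Y_1,\dots,Y_T)$ and, for all $t$,
\[
n\bar R_t\ge I(Y;U^t|Y_t),\qquad n\Delta_t\le I(X;U^t,Y_t).
\]
This covers every code of length $n$ and, with $n=1$, every point of $\Sc$. Let $\Fc_t=\sigma(X,Y_1,\dots,Y_t,U^t)$ and define
\begin{align}\label{eq:omega}
\hat S_t=\EE[S_t|X,Y_t,U^t]=\EE[S_t|\Fc_t],\qquad\Omega_t=\ip{\hat S_t}.
\end{align}
The two conditional expectations agree by \eqref{eq:degraded}.

\emph{Complexity.} By \eqref{eq:Y} and the maximum entropy bound, applied with $\ip{S_t-\hat S_t}=\Sigma_{0|t}^{-1}-\Omega_t$,
\begin{align}\label{eq:maxent}
I(Y;U^t|X,Y_t)&\ge h(S_t)-h(S_t-\hat S_t)\nonumber\\
&\ge-n\log|\Id-\Omega_t\Sigma_{0|t}| .
\end{align}
The left side is at most $n\bar R_t$, so $\Omega_t\prec\Sigma_{0|t}^{-1}$. Inserting \eqref{eq:maxent} in \eqref{eq:chain} gives \eqref{eq:b}.

\emph{Relevance.} Write $X=FX_0$, where $X_0$ is standard Gaussian, $F$ has full column rank and $FF^\HH=\Sigma_x$. Put
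\[
N=X_0-F^\HH(\Sigma_t^{-1}W_t+A_tS_t).
\]
From $\ip{S_t,Y_t}=0$ and $\ip{S_t,Y}=\Id$ we get $\ip{N,X_0}=\Id$ and $\ip{N,Y_t}=\ip{N,Y}=0$. Conditioning $N$ on $(X_0,Y_t,U^t)$ only replaces $S_t$ by $\hat S_t$. Since $X_0$, $W_t$ and $\hat S_t$ are uncorrelated, Lemma~\ref{lem:main} applies with $O=(Y,Y_t)$, $V=(Y_t,U^t)$ and
\[
Q=\Id+F^\HH[\Sigma_t^{-1}+A_t\Omega_tA_t^\HH]F .
\]
Thus $n\Delta_t\le h(X_0)-h(X_0|V)\le n\log|Q|$, which is \eqref{eq:a}.

\emph{Ordering.} Let $s\ge t$. By \eqref{eq:degraded}, both $S_s$ and $S_t$ are uncorrelated with $X,Y_1,\dots,Y_t$, and $\ip{S_s,Y}=\ip{S_t,Y}$. So $S_s-S_t$ is independent of $(X,Y,Y_1,\dots,Y_t)$, and hence of $(Y,\Fc_t)$. It follows that $\hat S_t=\EE[S_T|\Fc_t]$ is a martingale. Its covariances increase and are at most $\ip{S_T}=\Sigma_{0|T}^{-1}$, which is \eqref{eq:order1}. This proves the converse stated in \cite{mkz}.

\emph{The sharper ordering.} Put $\tilde Y_t=Y-\EE[Y|\Fc_t]=\Sigma_{0|t}(S_t-\hat S_t)$ and $D_t=\ip{\tilde Y_t}^{-1}\tilde Y_t-S_t$. By \eqref{eq:lambda} and \eqref{eq:Y}, $D_t-\Lambda_tY$ is $\Fc_t$-measurable and $\ip{S_t,\tilde Y_t}=\Sigma_{0|t}^{-1}\ip{\tilde Y_t}$. For $s\ge t$, these two facts give
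\[
\ip{\tilde Y_s,D_t}=\ip{\tilde Y_s}\Lambda_t,\qquad\ip{S_s,D_t}=\ip{S_t,D_t}=0 .
\]
Hence $\ip{D_s,D_t}=\Lambda_t$, and $\Lambda_s-\Lambda_t=\ip{D_s-D_t}\succeq0$, which is \eqref{eq:order2}.

Finally, $\Gc^*$ is closed, because for bounded rates \eqref{eq:b} confines $\Omega_t$ to a compact subset of $\{0\preceq\Omega\prec\Sigma_{0|t}^{-1}\}$. Therefore $\Rc\cup\Sc\subseteq\Gc^*$.

\section{From Test Channels to Codes}\label{app:codes}
This step is taken as known in \cite{mkz}. Let $Y_1=\dots=Y_T$. The layered binning scheme of \cite{sm,td}, together with the conditional typicality lemma \cite{ek}, gives the following. For finite alphabets with $U^T\mkv Y\mkv(X,Y_1)$ and $\bar R_t>I(Y;U^t|Y_1)$ for all $t$, there are codes of rates $R_t$ in which decoder $t$ forms a sequence whose joint type with $(X^n,Y_1^n)$ tends in probability to the law of $(U^t,X,Y_1)$. By subadditivity and concavity of conditional entropy, the relevance of these codes is at least $I(X;U^t,Y_1)-o(1)$.

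Now take a point of $\Sc=\Gc^*$ and its test channels from Appendix~\ref{app:main}. Replace $X,Y,Y_1$ by finite quantizations $X',Y',Y_1'$ that converge in mean square. Feed $Y'$ to the test channels and quantize their outputs ever more finely. Writing $\EE[U^t|Y_1]=BY_1$, the maximum entropy bound shows that the rate needed at stage $t$ is at most
\[
\log|\cov(LY'+Z^t-BY_1')|\longrightarrow I(Y;U^t|Y_1).
\]
By lower semicontinuity of mutual information, the lower limit of the relevance is at least $I(X;U^t,Y_1)$. A code for the quantized model is a code for the Gaussian model with no smaller relevance. Since $\Rc$ is closed, $\Sc\subseteq\Rc$.

\end{document}
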